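# Minimax Rates for Root Causal Inference from Single Cell Counts in Log-Linear Gene Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Root causal inference attributes a patient's diagnosis to the error terms of a latent gene network observed through Poisson counts. We determine how many cells this takes in the log-linear model of Strobl (2023), with an unknown graph, bounded parameters, and known sequencing efficiencies that are bounded below. With gamma errors, repressive edges and a fixed number of genes, the minimax error of the root causal contributions from $n$ cells has order $n^{-1/4}$ at every fixed sequencing depth. A polynomial time algorithm attains $(\log p/n)^{1/4}$ on $p$ genes if degrees and path lengths are bounded and the depth is large enough relative to the coefficients.

We then remove the gamma assumption. Suppose the same depth condition holds, in-degrees are bounded, expression is sub-exponential, error variances are bounded below, and nonzero coefficients have size at least $b$. Then order $b^{-8}\log p$ cells recover the whole graph, even with discrete or zero-inflated errors. They also recover the set of root causes if the paths from each gene to the diagnosis agree in sign. This sample size is optimal for graph recovery whenever a gamma law meets the moment bounds strictly. Both lower bounds hold for noise-free data, so Poisson error changes only the constants.

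## 1 Introduction

A root cause of disease is a gene at which a pathogenic perturbation enters the regulatory network. Single cell RNA sequencing supplies thousands of cells per patient, which makes a patient-specific search for such genes conceivable. However, the network is unknown, and every expression level is replaced by a noisy count.

Strobl [1] proposed a model for this problem. Expression follows log-linear structural equations with gamma errors, and sequencing adds Poisson noise, so the counts are conditionally negative binomial. An expected Shapley value measures each gene's root causal contribution. The guarantees for the graph and the contributions assume regression and goodness of fit oracles. They leave open how accurate any method can be, whether the problem scales to many genes, and whether the gamma assumption is needed.

> We answer these questions for bounded parameters and known efficiencies that are bounded below:
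>
> 1. With gamma errors, repressive edges and fixed $p$, the minimax error of the contributions has order $n^{-1/4}$, although the model is parametric (Theorems 1(a) and 3(a)).
> 2. With bounded degrees and path lengths and a condition on sequencing depth, a polynomial time algorithm loses at most a factor $(\log p)^{1/4}$. It needs no minimum edge strength (Theorem 1(b)).
> 3. Under the depth condition, bounded in-degree and two moment bounds, $O(b^{-8}\log p)$ cells recover the graph for arbitrary error laws, where $b$ is the minimum edge strength. The root causes follow when paths agree in sign (Theorem 2).
> 4. The exponent 8 is optimal if some gamma law meets the moment bounds strictly (Theorem 3(b)).

None of these results assumes faithfulness or a gap between correct and incorrect causal orders. We derive the gap from the model.

## 2 Background

### 2.1 Structural Equations

We consider $n$ independent cells from one patient and $p\ge2$ genes. As in [1], expression levels obey
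$$\widetilde X_i=\exp(\widetilde X\beta_{\cdot i})\,E_i,\qquad i=1,\dots,p,$$
with independent errors $E_i\ge0$. The edge $j\to i$ is present when $\beta_{ji}\ne0$, and the graph is acyclic. The binary diagnosis satisfies
$$\mathbb P(D=1\mid\widetilde X)=\sigma(f),\qquad f=\gamma+\widetilde X\beta_{\cdot D},$$
where $\sigma$ is the logistic function. We observe $D$, an efficiency $C\ge c>0$, and counts $X_i\sim\mathrm{Pois}(C\widetilde X_i)$ that are independent given $(\widetilde X,C,D)$.

Let $S_i$ be the Shapley value of gene $i$ in the game $W\mapsto\mathbb E(f\mid E_W)$ [2, 3]. It is an average, with positive weights, of the increments $\mathbb E(f\mid E_W,E_i)-\mathbb E(f\mid E_W)$. The *root causal contribution* is $\Upsilon_i=\mathbb E(S_i\mid D=1)$, and gene $i$ is a *root cause* if $\Upsilon_i>0$ [1].

### 2.2 Related Work

Identifiability of nonlinear noise models is classical for smooth densities [4, 5]. Song, Park and Park [6] identify a class of generalized linear models that includes gamma conditionals. Finite sample guarantees typically require a known variance function [7], an assumed separation between orders [8, 10], or conditions on residual variances [9]. These works observe the causal variables without error.

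Under measurement error, Saeed et al. [11] recover a Markov equivalence class in latent Gaussian models, and Dai et al. [12] study linear non-Gaussian models. Zhang and Li [13] give finite sample guarantees for a latent linear Gaussian graph behind Poisson counts, using an intervention on every gene. Our data are observational.

The algorithm of [1] accepts a gene as a root of the graph when its counts are negative binomial. This rule can fail even with an oracle. Let $\widetilde X_1\sim\Gamma(1,1)$ and $\widetilde X_2=e^{-\widetilde X_1}E_2$ with $E_2\sim\Gamma(2,1)$. Then $e^{-\widetilde X_1}$ is uniform, so $\widetilde X_2\sim\Gamma(1,1)$, and gene 2 is accepted if it is examined first. Theorem 1 of [1] therefore needs a further assumption, and we do not use it.

We borrow several tools:

- Corrected scores are due to Nakamura [14]. Goel et al. [15] correct an exponential objective to learn noisy Ising models.
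- Section 5 uses the identity behind non-negative score matching [16]. Scores were used for causal ordering in [17].
- Section 6 follows [5] in removing sinks and conditioning down to two variables.
- Our block selection rule is that of [18].

The rate $n^{-1/4}$ has a familiar analogue in finite mixtures [19].

## 3 Model Classes

Fix positive constants $d,B,\sigma_0,\kappa,K$, and put $\nu=3d^2+1$. We use three assumptions.

- **(A1)** Each gene and $D$ have at most $d$ parents. All coefficients and $\gamma$ lie in $[-B,B]$.
- **(A2)** $\mathrm{Var}(E_i)\ge\sigma_0^2$ and $\mathbb E\exp(\kappa\widetilde X_i)\le K$ for every $i$.
- **(A3)** $32B\le c+\sqrt{c\kappa/\nu}$.

Assumption (A3) is the depth condition. It holds if $c\ge32B$. It also holds at any depth when expression is bounded, since $\kappa$ can then be taken arbitrarily large.

The *distribution-free class* $\mathcal M_p(b)$ contains all models that satisfy (A1) and (A2) and whose nonzero edge coefficients have absolute value at least $b$. Both signs are allowed, and the errors need not have densities.

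The *negative binomial class* $\mathcal G_p$ has errors $E_i\sim\Gamma(r_i,\lambda_i)$. The shapes and rates lie in fixed nondegenerate compact intervals of $(0,\infty)$. The graph is any DAG, gene-to-gene coefficients lie in $[-B,0]$, and $\gamma$ and the coefficients of $D$ lie in $[-B,B]$. The simulations in [1] have the same sign restriction. Without it, a chain of two activating edges already produces an infinite mean. With it, $\widetilde X_i\le E_i$, so (A2) holds for any $\kappa$ below the smallest rate.

The subclass $\mathcal G_p(d,L)$ further requires that each gene have at most $d$ neighboring genes, that $D$ have at most $d$ parents, and that directed paths among genes have at most $L$ edges.

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $c$ and the constants defining the class. They depend on $p$ only in Theorem 1(a) and its proof.

## 4 Corrected Moments

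Keep each count with probability $c/C$, and change the unit of expression so that $c=1$. Then $X_i\sim\mathrm{Pois}(\widetilde X_i)$, and (A3) reads $32B\le1+\sqrt{\kappa/\nu}$. Choose $\omega$ and $\eta$ with
$$\max(1,32B-1)<\omega<\sqrt{1+\kappa/\nu},\qquad\eta=(\omega-1)/2 .$$
Note that $4\eta\nu\le\kappa$.

Write $(x)_a$ for the falling factorial. Differentiating the Poisson generating function gives
$$\mathbb E\Big[\prod_k(X_k)_{\alpha_k}(1-\zeta_k)^{X_k-\alpha_k}\,\Big|\,\widetilde X\Big]=\widetilde X^\alpha e^{-\widetilde X\zeta}.\tag{1}$$
The exponential link can therefore be corrected exactly, with no model for the parents.

Fix a degree bound $N\ge10$. We call $\mathbb E[\widetilde X^\alpha e^{-\widetilde X\zeta}]$ and $\mathbb E[D\widetilde X^\alpha e^{-\widetilde X\zeta}]$ *available* if they involve at most $\nu$ genes, all $\alpha_k\le N$, and all $\zeta_k\in[-\eta,32B]$. Let $P_T$ be the law of the counts of a set $T$ of genes.

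**Proposition 1.** *Assume (A2) and (A3). Let $\delta\le1/2$ and $\tau=C_0\sqrt{\log(p/\delta)/n}\le1$, where $C_0$ is a large constant. With probability at least $1-\delta$, we can simultaneously estimate every available moment within $\tau$, and every $P_T$ with $|T|\le\nu$ within $\tau$ in $\ell_1$.*

A *test function* has the form $g=\widetilde X_k^m e^{-\widetilde X\zeta}$ with $0\le m\le6$. To fit the diagnosis, we use the residuals
$$\mathbb E[Dg]-e^{\gamma'}\,\mathbb E[(1-D)\,g\,e^{\widetilde X\theta}]\tag{2}$$
whose moments are available. They vanish at $(\gamma',\theta)=(\gamma,\beta_{\cdot D})$.

**Proposition 2.** *Assume (A1)–(A3). If $(\gamma',\theta)$ obeys (A1) and all these residuals are $O(\tau)$, then $|\gamma'-\gamma|+\|\theta-\beta_{\cdot D}\|\lesssim\tau$.*

Longer proofs are in the Appendix.

## 5 Root Causal Inference with the Negative Binomial

### 5.1 Parameter Estimation

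On $\mathcal G_p$, the latent density $q$ satisfies
$$\log q(x)=\text{const}+\sum_i(r_i-1)\log x_i-\sum_i\big(r_i\,x\beta_{\cdot i}+\lambda_ix_ie^{-x\beta_{\cdot i}}\big).\tag{3}$$
The non-logarithmic part has Taylor coefficients $-a_i$, $J_{ij}$ and $-H_{ji}/2$ at $x_i$, $x_ix_j$ and $x_ix_j^2$, where
$$a_i=\lambda_i+\sum_j\beta_{ij}r_j,\qquad J_{ij}=\lambda_i\beta_{ji}+\lambda_j\beta_{ij},\qquad H_{ji}=\lambda_i\beta_{ji}^2 .$$
Put $\xi=(r,a,J,H)$. The matrix $J$ is symmetric, so the direction of an edge shows only through the square of its coefficient. This is the source of the fourth root.

**Lemma 1.** *On $\mathcal G_p(d,L)$, suppose $\|\hat\xi-\xi\|_\infty\le\tau'$. Keep the edge $j\to i$ if $\hat H_{ji}>\tau'$. Working upward from the sinks, set*
$$\hat\lambda_i=\hat a_i-\sum_j\hat\beta_{ij}\hat r_j,\qquad\hat\beta_{ji}=\hat J_{ij}/\hat\lambda_i\ \text{ on kept edges},$$
*and clip each estimate to its range. Then every kept edge is true, and the largest dropped coefficient has size $\epsilon\lesssim\sqrt{\tau'}$. All of $r,\lambda,\beta$ are estimated within $O(\tau'+\epsilon)$.*

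*Proof.* A kept edge has $H_{ji}>0$, and a dropped edge has $H_{ji}\le2\tau'$. On a true edge $j\to i$, acyclicity gives $J_{ij}=\lambda_i\beta_{ji}$. The error at gene $i$ is thus at most a constant times the sum of $\tau'+\epsilon$ and the errors at its children. This recursion has depth at most $L$. ∎

### 5.2 Root Causal Contributions

We can estimate $\xi$ without searching over causal orders. Define
$$\psi_i=1+x_i\partial_i\log q=r_i-\lambda_ix_ie^{-x\beta_{\cdot i}}-\sum_j\beta_{ij}x_i\big(r_j-\lambda_jx_je^{-x\beta_{\cdot j}}\big).$$
This function involves at most $d^2+1$ genes. Let $T$ contain them, and let $g=x^\alpha\exp(-B\sum_{k\in T}x_k)$ with $\alpha$ supported on $T$. The product $x_igq$ vanishes as $x_i\to0$ or $\infty$, so integration by parts gives
$$\mathbb E[\widetilde X_i\,\partial_ig+\psi_i\,g]=0.\tag{4}$$
All moments in (4) are available when $|T|\le\nu$ and every $\alpha_k<N$.

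A *candidate* for $\psi_i$ is a linear combination, with bounded coefficients, of $1$, $x_i$, $x_ie^{x\theta_0}$ and $d$ terms $x_ix_{j_l}e^{x\theta_l}$. Here $j_l\ne i$, each $\theta_l\in[0,B]^p$, and at most $d^2+1$ genes are involved.

**Algorithm 1.**

1. For each $i$, find a candidate whose estimated residuals (4) are $O(\tau)$ for all such $g$, where $T$ ranges over the sets of size at most $\nu$ that contain the candidate's genes.
2. Read $\hat r_i,-\hat a_i,\hat J_{ij},-\hat H_{ji}/2$ from its Taylor coefficients at $1,x_i,x_ix_j,x_ix_j^2$.
3. Apply Lemma 1 with $\tau'$ a large multiple of $\tau$.
4. Fit the diagnosis by (2), and return the contributions $\hat\Upsilon$ of the fitted model.

**Theorem 1.** (Estimation)

*(a) Fix $p\ge2$ and any $c>0$. A minimum distance estimator satisfies*
$$\sup_{\mathcal G_p}\mathbb E\|\hat\Upsilon-\Upsilon\|_1\lesssim n^{-1/4}.$$

*(b) Assume (A3). On $\mathcal G_p(d,L)$, Algorithm 1 runs in time polynomial in $p$ and $n$. With probability at least $1-\delta$, it returns no false or reversed edge between genes, and*
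$$\|\hat\Upsilon-\Upsilon\|_1\lesssim\big(\log(p/\delta)/n\big)^{1/4}.$$
*If every edge between genes exceeds a large multiple of this bound in size, the error improves to $O(\sqrt{\log(p/\delta)/n})$.*

## 6 Root Causal Inference without the Negative Binomial

### 6.1 A Test for Sinks

Let $A$ be a set of genes closed under taking ancestors. If $i$ has no child in $A$, then $E_i$ is independent of the other genes in $A$. For $\theta$ supported on $A\setminus\{i\}$ and $\rho\in\mathbb R^{10}$, define
$$\Delta(i,\theta,\rho)=\sup_{a,g}\Big|\mathbb E[\widetilde X_i^a g]-\rho_a\,\mathbb E[g\,e^{a\widetilde X\theta}]\Big| .$$
The supremum runs over $1\le a\le10$ and all test functions of the genes in $A\setminus\{i\}$ for which both moments are available. At a sink, $\Delta=0$ for $\theta=\beta_{\cdot i}$ and $\rho_a=\mathbb EE_i^a$. We restrict $\rho$ to a compact subset of $(0,\infty)^{10}$ that contains all possible true values and on which $\rho_2-\rho_1^2\ge\sigma_0^2$.

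This statistic detects weak outgoing edges. A coarser check handles strong ones. Let $\mathcal S_i(T)$ be the set of pairs $(\theta,Q)$ such that:

- $\theta\in[-B,B]^{T\setminus\{i\}}$;
- $Q$ is the count law of a latent vector $Z\in[0,\infty)^T$ with $\mathbb Ee^{\kappa Z_k}\le K$ for all $k$;
- $Z_ie^{-Z\theta}$ is independent of the other coordinates and has variance at least $\sigma_0^2$.

This set is compact for the metric $\|\theta-\theta'\|_\infty+\|Q-Q'\|_1$ (Lemma 7). Fix a finite $\delta_0/4$-net of it, for a small constant $\delta_0$. Up to relabeling, the net does not depend on $n$, $p$ or $b$. The *coarse check* requires that $(\theta,\hat P_T)$ be within $\delta_0/2$ of the net whenever $\{i\}\cup\mathrm{supp}\,\theta\subseteq T\subseteq A$ and $|T|\le\nu$.

### 6.2 Root Causes

**Algorithm 2.** Fix a large constant $C_1$, and start with $A=\{1,\dots,p\}$.

1. Search over $i\in A$, over $\rho$, and over $\theta$ with at most $d$ nonzero entries, each of size between $C_1\tau$ and $B$. Accept any triple that has estimated $\Delta=O(\tau)$ and passes the coarse check.
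2. Set $\hat\beta_{\cdot i}=\theta$ and remove $i$ from $A$. Repeat until $A$ is empty.
3. Fit the diagnosis by (2), and drop its coefficients smaller than $C_1\tau$.
4. Return the graph and the ancestors of $D$.

**Theorem 2.** (Recovery) *Assume (A3). There is a constant $C_2$ such that the following holds on $\mathcal M_p(b)$ whenever*
$$n\ge C_2\,b^{-8}\log(p/\delta).$$
*Algorithm 2 runs in time polynomial in $p$ and $n$. With probability at least $1-\delta$, it returns the exact graph, including the parents of $D$, and estimates every coefficient within $O(\sqrt{\log(p/\delta)/n})$.*

*The returned ancestors then include all root causes. An ancestor is a root cause if the products of coefficients along its directed paths to $D$ all have the same sign.*

The main step is the inequality $|\beta_{ij}|^4\lesssim\Delta$ for a suitable child $j$ of a false sink $i$. We obtain it from a polynomial identity among moments, which is why the errors need no smoothness.

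## 7 Lower Bounds

**Theorem 3.** (Optimality) *The following hold even if $\widetilde X$ is observed without noise.*

*(a) On $\mathcal G_p$, and on $\mathcal G_p(d,L)$ with $d\ge2$ and $L\ge1$, every estimator has $\sup\mathbb E|\hat\Upsilon_1-\Upsilon_1|\gtrsim n^{-1/4}$.*

*(b) Suppose some law $\Gamma(r,\lambda)$ meets both bounds in (A2) strictly. Let $b$ be small enough and $\delta\le1/100$. Recovering the graph on $\mathcal M_p(b)$ with probability $1-\delta$ requires $n\gtrsim b^{-8}\log(p/\delta)$. Deciding whether gene 1 is a root cause requires $n\gtrsim b^{-8}\log(1/\delta)$.*

*Proof.* Take either $\varphi(z)=z$ or $\varphi(z)=\sum_{k\ge1}z^k/(k\cdot k!)$. Let $E_2$ have density proportional to $z^{r-1}e^{-\lambda\varphi(bz)/b}$, and let $E_1$ have this density tilted by $e^{-rbz}$. The model $x=E_1$, $y=e^{-bx}E_2$ has density
$$q(x,y)\propto(xy)^{r-1}\exp\Big\{-\frac\lambda b\big[\varphi(bx)+\varphi(bye^{bx})\big]\Big\}.$$
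Its mirror image $q(y,x)$ is a model with the edge reversed.

The first choice gives errors $\Gamma(r,\lambda+rb)$ and $\Gamma(r,\lambda)$. For the second, $\varphi(z)\ge z$ and $\varphi(bz)/b\to z$ as $b\to0$. Dominated convergence and $y\le E_2$ then show that (A2) holds for small $b$.

The log-ratio of the two densities is $-(\lambda/b)\,\Phi(bx,by)$, where
$$\Phi(u,v)=\varphi(ve^u)-\varphi(v)-\varphi(ue^v)+\varphi(u).$$
For the first choice, $\Phi$ starts in degree 3. For the second,
$$\Phi(u,v)=\sum_{j,k\ge1}\big(k^{j-1}-j^{k-1}\big)\frac{u^jv^k}{j!\,k!}$$
starts in degree 5, because the coefficient vanishes if $j=1$, $k=1$ or $j=k$.

Put $m=2$ in the first case and $m=4$ in the second. On $x+y\le1/b$, the log-ratio is $O(b^m(x+y)^{m+1})$. Both densities are $O((xy)^{r-1}e^{-\lambda(x+y)})$ everywhere. Their squared Hellinger distance is therefore $O(b^{2m})$. Appending a diagnosis with the same conditional law in both models does not change it. By Le Cam's inequality [20], every test between the models has average error at least
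$$e_n=\tfrac14\exp(-C_3nb^{2m}).$$

(a) Take $\varphi(z)=z$ and $f=B(x+y)$, and leave the other genes isolated. Let $Y,Y'$ be independent $\Gamma(r,\lambda)$ variables with mean $\mu$, and write $x=Y/(1+b\mu)$ and $E_2=Y'$. Put $f_0=B(Y+Y')$. Up to $b^2$ times polynomially bounded terms,
$$f=f_0-bB(\mu Y+YY'),$$
$$S_1-S_2=\mathbb E(f\mid Y)-\mathbb E(f\mid Y')=B(Y-Y')-bB\mu(2Y-Y'-\mu).$$
Exchangeability of $Y$ and $Y'$ gives
$$\mathbb E[\sigma(f)(S_1-S_2)]=-bB\mu\Big\{\mathrm{Cov}(\sigma(f_0),Y)+\tfrac B2\,\mathbb E[\sigma'(f_0)(Y-Y')^2]\Big\}+O(b^2).$$
Both terms in braces are positive, so $|\Upsilon_1-\Upsilon_2|\gtrsim b$. The mirror model swaps $\Upsilon_1$ and $\Upsilon_2$. Taking $b$ to be a small multiple of $n^{-1/4}$ proves (a).

(b) Use the second choice of $\varphi$. Form $M=\lfloor p/2\rfloor$ independent pairs and orient each by a fair coin. The Bayes probability of orienting all pairs correctly is at most $(1-e_n)^M$. Success therefore requires $Me_n\le2\delta$, which gives the first claim.

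For the second claim, use one pair with $f=By$. By the last part of Theorem 2, whose proof does not use (A3), gene 1 is a root cause in the forward model and not in its mirror image. Success requires $e_n\le\delta$. ∎

## 8 Conclusion

The hard part of root causal inference in this model is orienting weak edges. It limits the negative binomial model to the rate $n^{-1/4}$, and it sets the cost $b^{-8}\log p$ of learning the graph with unrestricted errors. Poisson noise changes neither exponent under our assumptions.

The constants come partly from compactness and are not explicit. The algorithms use exhaustive local searches, and we have not run experiments. Without gamma errors, we recover the graph and, for sign-consistent paths, the root causes. The minimax rate for the numerical values of $\Upsilon$ remains open in that class.

## Appendix

We use two elementary facts throughout.

First, a finite signed measure on the nonnegative orthant is determined by its Poisson mixture. Indeed, the generating function of the mixture gives its Laplace transform on an open set.

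Second, (A1) and (A2) give the errors a uniform exponential moment. With probability at least $1/2$, all parents of $i$ lie below a constant $M$. This event is independent of $E_i$, and on it $\widetilde X_i\ge e^{-dBM}E_i$. The first ten moments of $E_i$ are also bounded below, by the variance bound and $\mathbb EE_i\ge(\mathbb EE_i^2)^2/\mathbb EE_i^3$.

### A.1 Proposition 1

For a signed measure $\mu$ on the values of $(X_T,D)$, put $\|\mu\|_\omega=\sum_{x,y}\omega^{|x|}|\mu(x,y)|$, where $|x|=\sum_kx_k$. Let $\omega_1=\sqrt{1+\kappa/\nu}$. Hölder's inequality gives
$$\mathbb E\,\omega_1^{2|X_T|}=\mathbb E\exp\Big(\frac\kappa\nu\sum_{k\in T}\widetilde X_k\Big)\le K .$$
Since $\omega<\omega_1$, Cauchy–Schwarz shows that the empirical law $\hat P$ of $m$ cells satisfies
$$\mathbb E\|\hat P-P\|_\omega\le m^{-1/2}\sum_{x,y}\omega^{|x|}\sqrt{P(x,y)}\lesssim m^{-1/2}.\tag{5}$$

Split the cells into $\lceil8\log((p+1)^\nu/\delta)\rceil$ blocks of equal size $m$. By Markov's inequality, each block is within some $\varrho\lesssim m^{-1/2}$ of $P$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, more than half of the blocks are this close for every $T$.

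For each $T$, select a block that lies within $2\varrho$ of more than half of the blocks. It lies within $3\varrho$ of $P$. Finally, $|1-\zeta|<\omega$ on $[-\eta,32B]$, so the estimator in (1) is $O(\omega^{|X_T|})$ uniformly over available moments. ∎

**Running times.** Every search and supremum in the algorithms ranges over $p^{O(1)}$ supports and a compact set of bounded dimension. The population residuals are Lipschitz on these sets. Grids of mesh proportional to $\tau$ therefore suffice, after enlarging the constants in the thresholds. The final contributions in Algorithm 1 are integrals of bounded dimension, which need only be computed within $\tau$. If $\tau>1$ or a step fails, the algorithms return the empty graph and $\hat\Upsilon=0$.

### A.2 Proposition 2

**Lemma 2.** *Assume (A1) and (A2). Let $|T|\le2d$ and $h\in[-2B,2B]^T$, and let $\rho,\rho'$ be bounded above and below. Let $w\le\exp(-2B\sum_T\widetilde X_k)$ be a function of $\widetilde X_T$ that is bounded below by a positive constant on each bounded set. If*
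$$\big|\mathbb E[w\,g\,(\rho'-\rho e^{\widetilde Xh})]\big|\le\Delta\quad\text{for }g=1\text{ and }g=\widetilde X_k,\ k\in T,$$
*then $\|h\|+|\rho-\rho'|\lesssim\Delta$.*

*Proof.* Under the probability measure tilted by $w$, the hypothesis gives $\mathrm{Cov}_w(\widetilde X_k,e^{\widetilde Xh})=O(\Delta)$. Hence $\mathrm{Cov}_w(\widetilde Xh,e^{\widetilde Xh})\lesssim\Delta\|h\|$.

Write this covariance using an independent copy $\widetilde X'$. The integrand is nonnegative, so for any fixed $M$ the covariance is at least a constant times
$$\mathbb E\big[((\widetilde X-\widetilde X')h)^2;\ \widetilde X_T,\widetilde X'_T\in[0,M]^T\big].$$
The covariance matrix of $\widetilde X_T$ has bounded entries. Its determinant is at least $\prod_{k\in T}\mathbb E\,\mathrm{Var}(\widetilde X_k\mid\text{earlier genes})\gtrsim1$ in a topological order. Without truncation, the last display is therefore $\gtrsim\|h\|^2$. Fourth moments are bounded, so truncation at a large constant $M$ loses at most half of this. Thus $\|h\|\lesssim\Delta$. The case $g=1$ then bounds $|\rho-\rho'|$. ∎

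For Proposition 2, let $T=\mathrm{supp}\,\theta\cup\mathrm{Pa}(D)$ and $w_0=\exp(-16B\sum_T\widetilde X_k)$. Take $g=\widetilde X_k^mw_0e^{-\widetilde X\beta_{\cdot D}}$ with $m\in\{0,1\}$. The residual (2) becomes
$$\mathbb E\big[(1-D)\,w_0\widetilde X_k^m\big(e^\gamma-e^{\gamma'}e^{\widetilde X(\theta-\beta_{\cdot D})}\big)\big].$$
Apply Lemma 2 with $w=w_0\,\mathbb P(D=0\mid\widetilde X)$. ∎

### A.3 Theorem 1

**Lemma 3.** *Let $h$ be a sum of $m\ge2$ terms $P_l(x)e^{x\zeta_l}$ in a bounded number of variables. Suppose each $P_l$ has degree at most one in each variable, and $\|\zeta_l\|_\infty\le\varrho\lesssim1$. Put $\|h\|=\max\{|\partial^\alpha h(0)|:\text{all }\alpha_k<2m\}$. Then, on the nonnegative orthant,*
$$|h|+|\nabla h|\lesssim\|h\|\,(1+|x|)^{O(1)}e^{\varrho|x|},$$
*with constants depending on $m$. A sequence with $\|h\|\le1$ has a subsequence converging locally uniformly, with all derivatives, to an entire function. The limit is a polynomial if $\varrho\to0$.*

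*Proof.* In coordinate $k$, the function $h$ solves $\prod_l(\partial_k-\zeta_{lk})^2h=0$. Let $u_{k,0},\dots,u_{k,2m-1}$ be the solutions whose derivatives at zero form the identity matrix. Then
$$h=\sum_\alpha\partial^\alpha h(0)\prod_ku_{k,\alpha_k}(x_k).$$
The divided differences of $\zeta\mapsto e^{\zeta x}$ at the roots form another basis of solutions. The change of basis is unitriangular with bounded entries. By the mean value theorem, these divided differences and their $x$-derivatives are $O((1+x)^{2m}e^{\varrho x})$. The $u_{k,l}$ are entire, depend continuously on the roots, and are monomials when all roots vanish. ∎

**Lemma 4.** *On negative binomial models with a bounded number of genes, $\Upsilon$ and the probabilities $\mathbb P(X=x,D=1)$ with $|x|\le1$ are Lipschitz in the parameters.*

*Proof.* On a fixed DAG, $\widetilde X$ and its derivatives in $\beta$ are bounded by polynomials in $E$. The gamma scores have bounded moments, and $\mathbb P(D=1)\gtrsim1$. Differentiating $\Upsilon_i=\mathbb E[S_i\sigma(f)]/\mathbb E\sigma(f)$ and the probabilities under the integral gives bounded derivatives. For two different DAGs, first delete from each model the edges that the other lacks. ∎

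**Lemma 5.** *Fix $p$. Any two models in $\mathcal G_p$, with count laws $P$ and $P'$, satisfy $\|\xi-\xi'\|_\infty\lesssim\|P-P'\|_1$.*

*Proof.* Suppose not, and take a sequence of pairs with $\|P-P'\|_1/\|\xi-\xi'\|_\infty\to0$. Pass to a subsequence along which both parameter vectors converge. The two limits have the same count law, hence the same density $q_\infty$ and the same $\xi$. Lemma 1 with $\tau'=0$ shows that they have the same coefficient matrix $\beta^\infty$.

Group the terms of (3) by their limiting exponents:
$$\ell:=\log q-\log q'=k+\sum_i(r_i-r_i')\log x_i+\sum_\zeta e^{x\zeta}h_\zeta(x).$$
Here $k$ is a constant, and $\zeta$ runs over the distinct vectors among $0$ and the $-\beta^\infty_{\cdot i}$. The terms of gene $i$ from both models enter the group $\zeta=-\beta^\infty_{\cdot i}$, and the linear terms enter the group $\zeta=0$. Each $h_\zeta$ is as in Lemma 3 with $\varrho\to0$, and $h_\zeta(0)=0$.

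Put $\epsilon=|k|+\|r-r'\|_1+\sum_\zeta\|h_\zeta\|$. Then $\|\xi-\xi'\|_\infty\lesssim\epsilon$, so $\|P-P'\|_1/\epsilon\to0$. Along a further subsequence, $\ell/\epsilon$ converges pointwise to
$$h=k_0+\sum_ik_i\log x_i+\sum_\zeta e^{x\zeta}P_\zeta(x).$$
The constants $k_0,k_i$ and the polynomials $P_\zeta$ are not all zero, and $P_\zeta(0)=0$. Linear independence gives $h\not\equiv0$.

We next bound $\ell/\epsilon$. For $\zeta\ne0$, the function $h_\zeta$ vanishes when $x_i=0$ for all genes $i$ in its group. The gradient bound in Lemma 3 therefore gives
$$|\ell|/\epsilon\lesssim(1+|x|)^{O(1)}e^{o(1)|x|}\Big(1+\sum_i|\log x_i|+\sum_ix_ie^{-x\beta^\infty_{\cdot i}}\Big).$$
Under either model, $x_ie^{-x\beta^\infty_{\cdot i}}\le E_ie^{o(1)|x|}$, $x_i\le E_i$, and $|\log x_i|\le|\log E_i|+B|x|$. So $\ell/\epsilon$ has a bounded second moment under both $q$ and $q'$.

We have $|q-q'|\le|\ell|(q+q')$, and $q,q'\to q_\infty$ pointwise and in $L^1$. Cauchy–Schwarz and Vitali's theorem now give $(q-q')/\epsilon\to hq_\infty$ in $L^1$. The Poisson mixture of $hq_\infty$ is $\lim(P-P')/\epsilon=0$. Hence $h\equiv0$, a contradiction. ∎

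*Proof of Theorem 1(a).* Choose the model in $\mathcal G_p$ whose law of $(X,D)$ is nearest in $\ell_1$ to the empirical law. Let $\Delta$ be its distance from the true law. The argument for (5), with $\omega=1$ and $p$ in place of $\nu$, gives $\mathbb E\Delta\lesssim n^{-1/2}$. It does not use (A3).

By Lemma 5, the fitted and true values of $\xi$ differ by $O(\Delta)$. Apply Lemma 1 to both models with the same input and $d=L=p$. Their gene parameters differ by $O(\sqrt\Delta)$.

Let $f'$ be the fitted log-odds, and put $w=e^{-|\widetilde X|}$. Compare the probabilities $\mathbb P(X=x,D=1)$ with $|x|\le1$, and use Lemma 4 to replace the fitted gene parameters by the true ones. This gives
$$\mathbb E[w\,g\,(\sigma(f')-\sigma(f))]=O(\sqrt\Delta)\quad\text{for }g\in\{1,\widetilde X_1,\dots,\widetilde X_p\}.$$
Let $h$ be the coefficient vector of $f'-f$. Then $\mathbb E[w(f'-f)(\sigma(f')-\sigma(f))]\lesssim\|h\|\sqrt\Delta$. The integrand is nonnegative and the density is bounded below on $[1,2]^p$, so the left side is $\gtrsim\|h\|^2$. Thus $\|h\|\lesssim\sqrt\Delta$.

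Lemma 4 gives $\|\hat\Upsilon-\Upsilon\|_1\lesssim\sqrt\Delta$, and Jensen's inequality finishes the proof. ∎

*Proof of Theorem 1(b).* Work on the event of Proposition 1. The true $\psi_i$ is accepted. For any accepted $\hat\psi$, put $h=\hat\psi-\psi_i$. Let $T$ contain the genes of both functions, and put $w=\exp(-B\sum_Tx_k)$. Subtracting (4) gives $\mathbb E[h\widetilde X^\alpha w]=O(\tau)$ whenever all $\alpha_k<N$. We claim that, for a large enough constant $N$,
$$\|h\|\lesssim\max_{\alpha_k<N}\big|\mathbb E[h\widetilde X^\alpha w]\big|.\tag{6}$$

First, the law of $\widetilde X_T$ dominates a fixed multiple of Lebesgue measure on $[1,2]^T$. To see this, condition on the errors outside $T$. With constant probability, those belonging to parents of $T$ are bounded, and then so are those parents. The conditional density on $[1,2]^T$ is a product of gamma densities whose scales are bounded above and below.

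If (6) failed for every $N$, there would be functions with $\|h_N\|=1$ and laws of $\widetilde X_T$ for which the maximum is below $1/N$. By Lemma 3 and tightness, a subsequence converges to an entire $h\not\equiv0$ and a law $\mu$. This law has an exponential moment and the same lower bound on $[1,2]^T$. The functions $h_Nw$ share a polynomial bound, so all moments of $hw\,d\mu$ vanish. That measure has an exponential moment, so it is zero. Then $h=0$ on $[1,2]^T$, a contradiction. This proves (6).

Consequently $\|\hat\xi-\xi\|_\infty\lesssim\tau$. Lemma 1 and Proposition 2 bound all parameter errors by $O(\sqrt\tau)$, and by $O(\tau)$ if no edge is dropped. The true and fitted diagnoses have boundedly many ancestors, and all other genes are null players. Lemma 4 completes the proof. ∎

### A.4 Theorem 2

We first exclude the reversal of strong edges.

**Lemma 6.** *Let $x,y\ge0$ have finite variances. Suppose $y=Ee^{\beta x}$ with $E$ independent of $x$, and $x=Re^{\theta y}$ with $R$ independent of $y$. If neither $E$ nor $R$ is constant, then $\beta=\theta=0$.*

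*Proof.* Neither $x$ nor $y$ is constant, so $\beta$ and $\theta$ both have the sign of $\mathrm{Cov}(x,y)$. Suppose this sign is nonzero.

Suppose $y$ is bounded, with essential supremum $y^*$. Then $y^*=(\operatorname{ess\,sup}E)\,e^{\beta x^*}$ for a finite endpoint $x^*$ of the support of $x$. On the event $\{y>y^*-\epsilon\}$, the variable $x$ is within $o(1)$ of $x^*$ as $\epsilon\to0$. So $R$ is within $o(1)$ of $x^*e^{-\theta y^*}$ on this event. Since $R$ is independent of the event, $R$ is constant, a contradiction. By symmetry, both $x$ and $y$ are unbounded.

*Positive sign.* Choose $e_0,\pi>0$ with $\mathbb P(E\ge e_0)\ge\pi$ and $\mathbb P(R\ge e_0)\ge\pi$. Put $G(z)=\mathbb P(x\ge z)+\mathbb P(y\ge z)>0$. For large $z$, both $e_0e^{\beta z}$ and $e_0e^{\theta z}$ exceed $2z/\pi$. Hence $G(2z/\pi)\ge\pi G(z)$. Iterating shows that $zG(z)$ is unbounded, which contradicts finite means.

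*Negative sign.* Now $E\ge y$ and $R\ge x$ are unbounded. Choose $0<a<a'$ such that $x$ and $y$ each lie in $[a,a']$ with probability at least $\pi>0$. Then
$$\pi\,\mathbb P(E>ze^{|\beta|a'})\le\mathbb P(x\in[a,a'],\,y>z)\le\mathbb P(y>z)\,\mathbb P(R>ae^{|\theta|z}).$$
It follows that $\mathbb P(E>z)\le\frac12\mathbb P(R>z)$ for all large $z$. By symmetry, $\mathbb P(R>z)\le\frac12\mathbb P(E>z)$. Both tails vanish, a contradiction. ∎

**Lemma 7.** *For $|T|\le\nu$, the set $\mathcal S_i(T)$ is compact. For each $\epsilon_0>0$ there is $\delta_0\in(0,\epsilon_0]$ with the following property. If $i\ne j$, $(\theta,Q)\in\mathcal S_i(T)$, $(\beta,P)\in\mathcal S_j(T)$ and $\|P-Q\|_1\le\delta_0$, then $|\beta_i|+|\theta_j|\le\epsilon_0/2$.*

*Proof.* The latent laws are tight. Independence and the exponential moment bound pass to weak limits. So does the variance bound, because the residuals have a uniform exponential moment. Weak convergence of latent laws gives $\ell_1$ convergence of count laws by Scheffé's lemma. This proves compactness.

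If the second claim failed, a limit would have $P=Q$ and $(\beta_i,\theta_j)\ne0$. The two latent laws would then agree. Conditioning on the coordinates other than $i$ and $j$ would contradict Lemma 6. ∎

Now fix a topological order and a triple $(i,\theta,\rho)$ from the search in Algorithm 2, and write $\Delta=\Delta(i,\theta,\rho)$. Suppose $i$ has a child in $A$. Let $j$ be the last gene among $\mathrm{supp}\,\theta$ and the children of $i$ in $A$. Put $W=(\mathrm{supp}\,\theta\cup\mathrm{Pa}(j))\setminus\{i,j\}$ and
$$w=e^{-16B\sum_W\widetilde X_k},\qquad u=e^{\widetilde X_W\theta_W},\qquad v=e^{\widetilde X_W\beta_{Wj}},\qquad m_k=\mathbb EE_j^k .$$
Then $E_j$ is independent of $(\widetilde X_i,\widetilde X_W)$. If $|l|+|l'|\le16$, then $wu^lv^{l'}=e^{-\widetilde X\zeta}$ with $\zeta\in[0,32B]^W$.

**Lemma 8.** *If $j$ is not a child of $i$, then $|\theta_j|\lesssim\Delta$.*

*Proof.* Here $\widetilde X_j=vE_j$. Let $\theta_j^\pm$ be the positive and negative parts of $\theta_j$. Use $a=1$ and $g=(\widetilde X_j/v-m_1)\,w\,e^{-\theta_j^+\widetilde X_j}$, which is a combination of two test functions with available moments. This gives
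$$\mathbb E\big[\widetilde X_iw(E_j-m_1)e^{-\theta_j^+vE_j}\big]-\rho_1\mathbb E\big[uw(E_j-m_1)e^{-\theta_j^-vE_j}\big]=O(\Delta).$$
One of $\theta_j^\pm$ is zero, and its term vanishes. Up to sign, the other term is $\mathbb E[Zw\,\mathrm{Cov}(E_j,e^{-|\theta_j|vE_j}\mid v)]$, where $Z=\widetilde X_i$ or $Z=\rho_1u$.

The covariance is never positive. When $\widetilde X_W$ lies in a fixed box, its size is $\gtrsim|\theta_j|$, by the independent copy argument in Lemma 2. Since $\mathbb E\widetilde X_i\gtrsim1$ and $\mathbb E\widetilde X_i^2\lesssim1$, the expectation of $Zw$ over a large enough box is $\gtrsim1$. ∎

The next lemma is the algebraic source of the exponent 8. In it, $s,t$ and $m_k,\rho_a$ for $1\le a,k\le10$ are indeterminates, and $m_0=\rho_0=1$. Let $\mathfrak m=(s,t)$ and
$$\mathcal R=\mathbb Q[m_k^{\pm1},\rho_a^{\pm1}][s,t]/\mathfrak m^5.$$
Define $\mu_a,\mu'_k\in\mathcal R$ for $0\le a,k\le10$ by $\mu_0=\mu'_0=1$ and
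$$\mu_a=\rho_a\sum_{l=0}^4\frac{(at)^l}{l!}\mu'_l,\qquad\mu'_k=m_k\sum_{l=0}^4\frac{(ks)^l}{l!}\mu_l.\tag{7}$$
Iteration determines them uniquely, since each term with $l\ge1$ carries a factor from $\mathfrak m$. For $0\le a,k\le6$, put
$$R_{ak}=m_k\sum_{l=0}^4\frac{(ks)^l}{l!}\mu_{a+l}-\rho_a\sum_{l=0}^4\frac{(at)^l}{l!}\mu'_{k+l}.$$

**Lemma 9.** *The ideal generated by the $R_{ak}$ contains $s^4(\rho_2/\rho_1-\rho_1)^4$ and $t^4(m_2/m_1-m_1)^4$.*

*Proof.* Work modulo this ideal. The $\mu_a$ and $\mu'_k$ are units. Put $F(a)=s\mu_{a+1}/\mu_a$ and $G(k)=t\mu'_{k+1}/\mu'_k$. Define formal cumulants $U_l(a)\in\mathfrak m^l$ by
$$\log\sum_{l=0}^4\frac{(ks)^l}{l!}\frac{\mu_{a+l}}{\mu_a}=\sum_{l=1}^4\frac{k^l}{l!}U_l(a).$$
The corresponding moments are $F(a)F(a+1)\cdots F(a+l-1)$. With $\nabla$ the forward difference, this gives
$$U_1=F,\qquad U_2=F\,\nabla F,\qquad U_3=2F(\nabla F)^2+F(F+\nabla F)\nabla^2F.\tag{8}$$
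Define $V_l(k)$ from $G$ in the same way. Divide the relation $R_{ak}=0$ by $\mu_a\mu'_k$, use (7), and take logarithms. For $0\le a,k\le6$,
$$\sum_{l=1}^4\frac{k^l}{l!}\big(U_l(a)-U_l(0)\big)=\sum_{l=1}^4\frac{a^l}{l!}\big(V_l(k)-V_l(0)\big).\tag{9}$$

Inverting the Vandermonde system for $k=1,\dots,4$ shows that $F(a)=\sum_{l=0}^4F_la^l$ for $0\le a\le6$, with $F_0\in\mathfrak m$ and $F_l\in\mathfrak m^l$. The same holds for $G$, with coefficients $G_l$.

Substituting into (8) expresses $U_2$ and $U_3$ on $0\le a\le4$ as polynomials of degree at most three, because $\mathfrak m^5=0$. Their coefficients satisfy
$$[a]U_2\equiv F_1^2\pmod{\mathfrak m^3},\qquad[a]U_3\equiv2F_1^3\pmod{\mathfrak m^4},$$
$$[a^3]U_2=4F_1F_3+2F_2^2,\qquad[a^2]U_3=12F_1^2F_2.$$
The same formulas hold for $V$ and $G$.

Interpolating (9) on $\{0,\dots,4\}^2$ gives $[a^l]U_{l'}/l'!=[k^{l'}]V_l/l!$ for $1\le l,l'\le3$. The pair $(l,l')=(1,1)$ gives $F_1=G_1=:e$. The pairs $(2,1)$, $(1,2)$ and $(1,3)$ give
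$$F_2\equiv G_2\equiv e^2/2\pmod{\mathfrak m^3},\qquad G_3\equiv e^3/3\pmod{\mathfrak m^4}.$$
The pair $(2,3)$ gives $2F_1^2F_2=2G_1G_3+G_2^2$, that is,
$$e^4=\tfrac23e^4+\tfrac14e^4=\tfrac{11}{12}e^4.$$
Hence $e^4=0$. Modulo $\mathfrak m^2$, we have $e\equiv\nabla F(0)\equiv s(\rho_2/\rho_1-\rho_1)$, and likewise $e\equiv t(m_2/m_1-m_1)$. Taking fourth powers proves the lemma. ∎

**Lemma 10.** *There is a constant $\epsilon_0>0$ with the following property. If $j$ is a child of $i$ and $\epsilon:=|\beta_{ij}|+|\theta_j|\le\epsilon_0$, then $\epsilon^4\lesssim\Delta$.*

*Proof.* Take $\epsilon_0\le\min(1,\eta/10)$. Define the random variables
$$x=\widetilde X_i/u,\qquad y=\widetilde X_j/v,\qquad s=\beta_{ij}u,\qquad t=\theta_jv .$$
Then $y=E_je^{sx}$. For any monomial $z$ in $(s,t)$ of degree at most four,
$$\mathbb E[wz\,x^ay^k]=m_k\,\mathbb E[wz\,x^ae^{ksx}],\tag{10}$$
$$\mathbb E[wz\,x^ay^k]=\rho_a\,\mathbb E[wz\,y^ke^{aty}]+O(\Delta).\tag{11}$$
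We use both identities for $a,k\le6$. We also use (10) for $a=0$, $k\le10$, and (11) for $k=0$, $a\le10$. Identity (10) follows from the independence of $E_j$. Identity (11) is the definition of $\Delta$ with $g=wzu^{-a}y^k$. In these ranges the absolute powers of $u$ and $v$ total at most 16, so the required moments are available.

Expand the exponentials through order $4-\deg z$. Each remainder is $O(\epsilon^5)$. Indeed, $sx=\beta_{ij}\widetilde X_i$ and $ty=\theta_j\widetilde X_j$, the weight $w$ absorbs all powers of $u$ and $v$, and (A2) bounds what remains.

For $P\in\mathcal R$, evaluate its representative of degree at most four at the actual $m_k,\rho_a,s,t$, and put $\Lambda(P)=\mathbb E[wP]$. We claim that, for $a,k\le10$,
$$\mathbb E[wz\,x^a]=\Lambda(z\mu_a)+O(\Delta+\epsilon^5),\qquad\mathbb E[wz\,y^k]=\Lambda(z\mu'_k)+O(\Delta+\epsilon^5).$$
This follows by downward induction on $\deg z$. Expand (11) with $k=0$ and (10) with $a=0$. The zeroth terms are $\rho_a\Lambda(z)$ and $m_k\Lambda(z)$. Every other term has a monomial of higher degree, so the induction hypothesis applies and reproduces (7).

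Now subtract the expansions of (10) and (11) for $a,k\le6$. The claim gives $\Lambda(zR_{ak})=O(\Delta+\epsilon^5)$.

Lemma 9 writes each of its two elements as $\sum P_{ak}R_{ak}$ with fixed $P_{ak}\in\mathcal R$. Their evaluated coefficients are bounded, because $m_k$ and $\rho_a$ are bounded above and below. Applying $\Lambda$ yields
$$\beta_{ij}^4\Big(\frac{\rho_2-\rho_1^2}{\rho_1}\Big)^4\mathbb E[wu^4]+\theta_j^4\Big(\frac{m_2-m_1^2}{m_1}\Big)^4\mathbb E[wv^4]\lesssim\Delta+\epsilon^5.$$
The left side is $\gtrsim\epsilon^4$. For small enough $\epsilon_0$, it absorbs the term $\epsilon^5$. ∎

*Proof of Theorem 2.* Take $\epsilon_0$ from Lemma 10 and $\delta_0$ from Lemma 7. Fix the threshold on the estimated $\Delta$, then choose $C_1$ large, and then $C_2$ large. This ensures that $\tau\le\delta_0/4$, that $2C_1\tau\le b$, and that $\tau$ is a small multiple of $b^4$ or less. Work on the event of Proposition 1.

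Suppose $A$ is closed under ancestors. Any sink of $A$ is accepted with its true coefficients and moments, so the search succeeds. Every accepted triple has $\Delta\lesssim\tau$.

Suppose an accepted gene $i$ had a child in $A$, and define $j$ as above.

- If $j$ is not a child, then $j\in\mathrm{supp}\,\theta$. Lemma 8 gives $C_1\tau\le|\theta_j|\lesssim\tau$, which is impossible for large $C_1$.
- If $j$ is a child, put $T=\{i,j\}\cup W$. Then $(\beta_{\cdot j},P_T)\in\mathcal S_j(T)$. The coarse check and Lemma 7 give $\epsilon\le\epsilon_0$. Lemma 10 then gives $b^4\lesssim\tau$, which is impossible for large $C_2$.

So $i$ is a sink. Apply Lemma 2 with $T=\mathrm{supp}\,\theta\cup\mathrm{Pa}(i)$, $w=\exp(-16B\sum_T\widetilde X_k)$, and the test functions $\widetilde X_k^mwe^{-\widetilde X\beta_{\cdot i}}$ for $m\in\{0,1\}$. It gives $\|\theta-\beta_{\cdot i}\|\lesssim\tau$. The nonzero entries of both vectors have size at least $C_1\tau$, so their supports agree. Removing $i$ leaves $A$ closed under ancestors, and induction recovers the gene graph. Proposition 2 recovers the parents of $D$.

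It remains to identify the root causes. If $i$ is not an ancestor of $D$, then $f$ does not depend on $E_i$, and $\Upsilon_i=0$.

Suppose instead that $i$ is an ancestor whose paths to $D$ agree in sign. The derivative $\partial f/\partial E_i$ is a sum over these paths of terms with that sign. So $f$ is monotone in $E_i$, and strictly monotone when the other errors are positive.

Given $E_W$, the increment $\mathbb E(f\mid E_W,E_i)-\mathbb E(f\mid E_W)$ has mean zero. It is monotone in $E_i$ in the same direction as $\mathbb E(\sigma(f)\mid E_W,E_i)$. Its product with $\sigma(f)$ therefore has nonnegative expectation. The expectation is positive when $W$ contains all other genes. Averaging over $W$ gives $\Upsilon_i>0$. ∎
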